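# PARTIAL LEAST SQUARES SHRINKS: A PROOF FROM THE DEFINITION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Goutis and de Jong that, in regression with a single response, the partial least squares coefficient vector is no longer than the ordinary least squares one. The proof uses only the maximization that defines each step, and the design matrix may have any rank. A comparison with earlier proofs is included.

*Key words and phrases.* Biased estimation, least squares, orthogonal projection, partial least squares, shrinkage.

## 1. Introduction

Partial least squares regresses a response on a few orthogonal linear combinations of the explanatory variables, each chosen to have the largest possible covariance with the response. Along individual principal axes it can inflate the least squares coefficients [Frank and Friedman (1993)]. Nevertheless, it never increases the length of the coefficient vector. Goutis (1996) proved this by following a sequence of ellipsoids and tangent hyperplanes. Independently, de Jong (1995) showed algebraically that the length is nondecreasing in the number of steps.

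Shorter proofs followed. Phatak and de Hoog (2002) gave one based on quadratic forms and one based on conjugate gradients, whose iterates were known to grow in length when started at zero [Steihaug (1983); see also Hestenes and Stiefel (1952)]. The simplest earlier proof we know is in Blazère, Gamboa and Loubes (2014, Section 5), who describe it as very close to that of Phatak and de Hoog. It represents the estimate as a least squares solution on a Krylov space, finds an orthogonal basis of that space and computes the coordinates of the estimate.

Our proof needs none of these constructions. It rests on one observation: the difference between the ordinary and partial least squares estimates satisfies the orthogonality constraints of every step taken so far. The optimality of each step can therefore be tested against this single vector, and doing so gives the theorem.

Section 2 defines the estimates, Section 3 contains the theorem and its whole proof, and Section 4 relates the proof to earlier work.

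## 2. Setup and geometry

Let $\mathbf X$ be an $n\times p$ matrix of rank $r$ and let $\mathbf y$ be an $n\times1$ vector. Write $\hat{\mathbf y}$ for the orthogonal projection of $\mathbf y$ onto the column space of $\mathbf X$. A least squares estimate is any $\hat{\boldsymbol\beta}$ with $\mathbf X\hat{\boldsymbol\beta}=\hat{\mathbf y}$. When $r<p$, this includes the estimate of minimum length, which is the one used by Goutis. All norms are Euclidean.

We define partial least squares by successive maximization, as do Stone and Brooks (1990) and Goutis (1996). Given $\mathbf t_1,\dots,\mathbf t_{s-1}$, the directions admissible at step $s$ form the subspace

$$
V_s=\{\mathbf v\in\mathbb R^p:\ \mathbf X\mathbf v\text{ is orthogonal to }\mathbf t_1,\dots,\mathbf t_{s-1}\},
\tag{1}
$$

with $V_1=\mathbb R^p$. The weight $\mathbf w_s$ maximizes $\mathbf y'\mathbf X\mathbf w$ over the unit vectors $\mathbf w$ of $V_s$, and $\mathbf t_s=\mathbf X\mathbf w_s$. The estimate after $a$ steps is

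$$
\hat{\boldsymbol\beta}_a=\sum_{s=1}^a\frac{\mathbf y'\mathbf t_s}{\mathbf t_s'\mathbf t_s}\,\mathbf w_s ,
\tag{2}
$$

so that $\hat{\mathbf y}_a=\mathbf X\hat{\boldsymbol\beta}_a$ is the orthogonal projection of $\mathbf y$ onto the span of $\mathbf t_1,\dots,\mathbf t_a$. Goutis gives the weights other lengths, which does not change (2).

The construction stops after $m$ steps, where $m\ge0$ is the first index such that $\mathbf y'\mathbf X\mathbf v=0$ for all $\mathbf v\in V_{m+1}$. Thus $\mathbf y'\mathbf t_s>0$ for $s\le m$. We put $\hat{\boldsymbol\beta}_0=\mathbf 0$, and $\hat{\boldsymbol\beta}_a=\hat{\boldsymbol\beta}_m$ for $a>m$.

Geometrically, (2) is a polygonal path in coefficient space from the origin to $\hat{\boldsymbol\beta}_a$. We shall see that every leg of this path has nonnegative inner product with the remaining displacement $\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_a$. That displacement can therefore only lead farther from the origin.

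## 3. The main result

**THEOREM 1.** *For every least squares estimate $\hat{\boldsymbol\beta}$ and every number of steps $a$,*

$$
\|\hat{\boldsymbol\beta}_a\|\le\|\hat{\boldsymbol\beta}\|,
$$

*with equality only if $\hat{\boldsymbol\beta}_a=\hat{\boldsymbol\beta}$.*

**PROOF.** We may assume $a\le m$. Put $\mathbf e=\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_a$ and let $1\le s\le a$. The residuals $\mathbf y-\hat{\mathbf y}_a$ and $\mathbf y-\hat{\mathbf y}$ are orthogonal to $\mathbf t_1,\dots,\mathbf t_a$, hence so is their difference $\mathbf X\mathbf e$. Thus $\mathbf e\in V_s$.

Let $\mathbf u$ be the orthogonal projection of $\mathbf X'\mathbf y$ onto $V_s$, so that $\mathbf y'\mathbf X\mathbf v=\mathbf u'\mathbf v$ for $\mathbf v\in V_s$. The unit vector maximizing this is $\mathbf w_s=\mathbf u/\|\mathbf u\|$, and the maximum is $\mathbf y'\mathbf t_s=\|\mathbf u\|$. Taking $\mathbf v=\mathbf e$ gives

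$$
(\mathbf y'\mathbf t_s)\,\mathbf w_s'\mathbf e=\mathbf y'\mathbf X\mathbf e=\|\hat{\mathbf y}\|^2-\|\hat{\mathbf y}_a\|^2\ge0,
\tag{3}
$$

since $\hat{\mathbf y}$ and $\hat{\mathbf y}_a$ are the projections of $\mathbf y$ onto a space and onto a subspace of it. By (2) and (3), $\hat{\boldsymbol\beta}_a'\mathbf e\ge0$. Therefore

$$
\|\hat{\boldsymbol\beta}\|^2=\|\hat{\boldsymbol\beta}_a+\mathbf e\|^2\ge\|\hat{\boldsymbol\beta}_a\|^2+\|\mathbf e\|^2. \qquad\square
$$

## 4. Discussion

For $a<b\le m$, the proof holds word for word with $\hat{\boldsymbol\beta}_b$ and $\hat{\mathbf y}_b$ in place of $\hat{\boldsymbol\beta}$ and $\hat{\mathbf y}$. It therefore also gives de Jong's stronger result, $\|\hat{\boldsymbol\beta}_1\|<\dots<\|\hat{\boldsymbol\beta}_m\|$. Keeping the cross term in the last line gives the exact amount of shrinkage for $a\le m$:

$$
\|\hat{\boldsymbol\beta}\|^2-\|\hat{\boldsymbol\beta}_a\|^2
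=\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_a\|^2
+2\bigl(\|\hat{\mathbf y}\|^2-\|\hat{\mathbf y}_a\|^2\bigr)\sum_{s=1}^a\frac1{\mathbf t_s'\mathbf t_s}.
\tag{4}
$$

*Earlier proofs.* Write $\mathbf S=\mathbf X'\mathbf X$ and $\mathbf g_s=\mathbf X'(\mathbf y-\hat{\mathbf y}_{s-1})$. Let $\mathcal K_a$ be the Krylov space spanned by $\mathbf X'\mathbf y,\mathbf S\mathbf X'\mathbf y,\dots,\mathbf S^{a-1}\mathbf X'\mathbf y$, with $\mathcal K_0=\{\mathbf 0\}$. Blazère, Gamboa and Loubes start from the theorem of Helland (1988) that $\hat{\boldsymbol\beta}_a$ minimizes the residual sum of squares over $\mathcal K_a$. They show that $\mathbf g_1,\dots,\mathbf g_a$ form an orthogonal basis of $\mathcal K_a$, and expand the estimate in it to obtain

$$
\|\hat{\boldsymbol\beta}_a\|^2=\sum_{s=1}^a\frac{\bigl(\|\hat{\mathbf y}_a\|^2-\|\hat{\mathbf y}_{s-1}\|^2\bigr)^2}{\|\mathbf g_s\|^2}.
$$

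They then compare these sums term by term and identify the last estimate with least squares. The conjugate gradient route needs the equivalence of the two algorithms [Wold, Ruhe, Wold and Dunn (1984)], as well as the recurrences and orthogonality relations of conjugate gradients. Section 3 uses no second characterization of the estimator, no auxiliary basis and no recurrence or induction. Nor does it need to know that the algorithm ends at least squares.

Two of its ingredients are old. The description of the weights as projections of $\mathbf X'\mathbf y$ goes back at least to Stone and Brooks (1990) and underlies the SIMPLS algorithm of de Jong (1993); Hestenes (1980) treats conjugate gradient directions in a similar way. Deducing growth in length from nonnegative inner products is the idea of Steihaug (1983), and the inner products of the directions were computed by Hestenes and Stiefel (1952). Our contribution is to obtain the required sign directly from the admissibility of $\mathbf e$. We have not seen this argument elsewhere, although for the proofs of de Jong (1995) and Phatak and de Hoog (2002) we rely on the account in Blazère, Gamboa and Loubes (2014).

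*Other definitions.* The argument is equally short if one defines $\hat{\boldsymbol\beta}_a$ as the least squares solution on $\mathcal K_a$. For $s\le a$, the leg $\mathbf d=\hat{\boldsymbol\beta}_s-\hat{\boldsymbol\beta}_{s-1}$ can then be written as $\alpha\mathbf X'\mathbf y+\mathbf S\mathbf z$ with $\mathbf z\in\mathcal K_{s-1}$. Both $\mathbf X\mathbf d$ and $\mathbf X\mathbf e$ are differences of residuals orthogonal to $\mathbf X\mathbf z$, so

$$
\mathbf d'\mathbf d=\alpha\,\mathbf y'\mathbf X\mathbf d,\qquad \mathbf d'\mathbf e=\alpha\,\mathbf y'\mathbf X\mathbf e .
$$

As in (3), $\mathbf y'\mathbf X\mathbf d$ and $\mathbf y'\mathbf X\mathbf e$ are nonnegative. The first equation shows that $\mathbf d=\mathbf 0$ or $\alpha>0$, and in either case $\mathbf d'\mathbf e\ge0$. Summing over $s$ gives $\hat{\boldsymbol\beta}_a'\mathbf e\ge0$ again.

Equation (5) of Goutis (1996) displays the vectors $\mathbf g_s$ as weights. In general they are not the constrained maximizers, but they give the same estimates. For completeness we check this standard fact, which was not used above. For $s\le m$, the vector $\mathbf X'\mathbf y-(\mathbf y'\mathbf t_s)\mathbf w_s$ lies in $V_s^\perp$, the span of $\mathbf S\mathbf w_1,\dots,\mathbf S\mathbf w_{s-1}$. By induction $\mathbf w_s\in\mathcal K_s$. The weights $\mathbf w_1,\dots,\mathbf w_s$ have nonzero orthogonal images under $\mathbf X$, so they form a basis of $\mathcal K_s$. The vector $\mathbf g_s$ lies in $\mathcal K_s$, is orthogonal to $\mathcal K_{s-1}$ and satisfies $\mathbf g_s'\mathbf w_s=\mathbf y'\mathbf t_s>0$. Hence $\mathbf g_1,\dots,\mathbf g_s$ also form a basis of $\mathcal K_s$, and the definitions agree up to step $m$. Finally, $\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_m\in V_{m+1}$, so the stopping rule gives $\|\hat{\mathbf y}_m\|=\|\hat{\mathbf y}\|$. Thus $\hat{\mathbf y}_m=\hat{\mathbf y}$, and further steps change nothing.

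*Continuum regression.* Because Section 3 does not involve Krylov spaces, it adapts to the continuum regression of Stone and Brooks (1990) with any parameter $0<\gamma<\infty$. That method keeps (1) and (2), but the unit vector $\mathbf w_s$ maximizes

$$
(\mathbf y'\mathbf X\mathbf w)^2\,\|\mathbf X\mathbf w\|^{2\gamma-2}\,\|\mathbf w\|^{-2\gamma}
$$

over the $\mathbf w\in V_s$ with $\mathbf X\mathbf w\ne\mathbf 0$. Suppose the first $a$ maxima are positive. As before, $\mathbf e\in V_s$ and $\mathbf t_s'\mathbf X\mathbf e=0$ for $s\le a$. The logarithmic derivative of the criterion at $\mathbf w_s$ in the direction $\mathbf e$ must vanish, which gives

$$
\gamma\,(\mathbf y'\mathbf t_s)\,\mathbf w_s'\mathbf e=\mathbf y'\mathbf X\mathbf e .
$$

This is (3) up to the factor $\gamma$. Hence (4) holds with $2/\gamma$ in place of $2$, and these estimates also shrink.

## REFERENCES

BLAZÈRE, M., GAMBOA, F. and LOUBES, J.-M. (2014). A unified framework for the study of the PLS estimator's properties. Preprint, arXiv:1411.0229.

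DE JONG, S. (1993). SIMPLS: an alternative approach to partial least squares regression. *Chemometrics and Intelligent Laboratory Systems* **18** 251–263.

DE JONG, S. (1995). PLS shrinks. *Journal of Chemometrics* **9** 323–326.

FRANK, I. E. and FRIEDMAN, J. H. (1993). A statistical view of some chemometrics regression tools (with discussion). *Technometrics* **35** 109–147.

GOUTIS, C. (1996). Partial least squares algorithm yields shrinkage estimators. *Ann. Statist.* **24** 816–824.

HELLAND, I. S. (1988). On the structure of partial least squares regression. *Comm. Statist. Simulation Comput.* **17** 581–607.

HESTENES, M. R. (1980). *Conjugate Direction Methods in Optimization*. Springer, New York.

HESTENES, M. R. and STIEFEL, E. (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* **49** 409–436.

PHATAK, A. and DE HOOG, F. (2002). Exploiting the connection between PLS, Lanczos methods and conjugate gradients: alternative proofs of some properties of PLS. *Journal of Chemometrics* **16** 361–367.

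STEIHAUG, T. (1983). The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.* **20** 626–637.

STONE, M. and BROOKS, R. J. (1990). Continuum regression: cross-validated sequentially constructed prediction embracing ordinary least squares, partial least squares and principal components regression (with discussion). *J. Roy. Statist. Soc. Ser. B* **52** 237–269.

WOLD, S., RUHE, A., WOLD, H. and DUNN, W. J., III (1984). The collinearity problem in linear regression. The partial least squares (PLS) approach to generalized inverses. *SIAM J. Sci. Statist. Comput.* **5** 735–743.
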